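# The Factor Strength Needed by Joint Maximum Likelihood with a Loose or Absent Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

The constrained joint maximum likelihood estimator for exploratory item response analysis bounds the squared norms of all parameter vectors by a tuning constant $C$. Its published error bounds grow exponentially in $C$. We determine how much signal is needed when $C$ is too large. We consider $N$ respondents and $J\to\infty$ items with $N/(J\log J)\to\infty$, a fixed number $K$ of traits, bounded true parameters, and a proportion of observed responses that is bounded away from zero. Let $\sigma$ be the $K$th singular value of the true logit matrix. The loading space is estimated consistently if
$$\sigma^2\gg N\min\{C,\sqrt J\}.$$
For every $K$, an explicit example shows that consistency fails at a constant multiple of this level. Both statements include $C=\infty$, the classical unconstrained estimator. For strong factors, the error bound does not depend on $C$. In a one-trait example with complete data, we also show that the estimated loading vector collapses onto a single item.

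KEY WORDS: Item response theory, joint maximum likelihood, weak factors, tuning parameter, Heywood case, matrix perturbation

## 1 Introduction

Exploratory item response analysis seeks a few latent traits that explain a large table of responses. The joint maximum likelihood estimator (JMLE) fits all person and item parameters as fixed effects. Haberman (1977) proved its consistency for large Rasch models. When discriminations are estimated too, some of them tend to diverge, and they have long been capped in practice (Lord, 1968; Wright, 1977).

Chen, Li and Zhang (2017) made such a cap the basis of a theory. Their constrained estimator (CJMLE) requires each person and item vector to have squared norm at most $C$. Let $n$ be the expected number of responses. Under the strong factor assumption $\sigma^2\gtrsim NJ$, their Theorem 2 bounds the squared sine of the angle between the true and fitted loading spaces by a multiple of $Ce^C\sqrt{(N+J)/n}$. They therefore advise taking $C$ as small as the unknown truth permits.

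Later work improved the dependence on $N$ and $J$. Chen, Li and Zhang (2020) and Chen and Li (2022) obtained the optimal rate $(N+J)/n$ for the logit matrix. The latter result gives consistency of the loading space for fixed $C$ and $n\asymp NJ$ once $\sigma^2\gg N+J$, but its constant is still exponential in $C$. Wang (2022) and Cui and Xu (2026) give finer results on individual parameters. Huang and Gu (2026) allow weak factors for warm-started gradient descent, which need not return the global maximizer. To our knowledge, these works leave open how consistency depends on $C$, and when the constraint can be dropped.

We answer both questions, for fixed $K$, bounded true parameters, $n\asymp NJ$ and $N\gg J\log J$. The squared signal strength that the CJMLE needs grows linearly in $C$ until $C$ reaches $\sqrt J$, and then stops growing. Thus the strong factor assumption can be weakened from $NJ$ to $N\min\{C,\sqrt J\}$, and no further. The lower bound also covers a vanishing proportion of observed responses.

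A bound on the fitted logit matrix is of little use here, because correctly signed logits can be enormous at no cost in likelihood. Our main tool is a perturbation bound for the loading space that uses only the errors whose signs disagree with the responses.

We also need a bound on each respondent's likelihood ratio. Chardon, Pathak and Zhivotovskiy (2026) show that, over all designs and all true parameters, this ratio can be of order $K\log J$ for fixed $K\ge3$. Bounded true logits let us avoid the logarithm. Our proofs borrow offset processes (Liang, Rakhlin and Sridharan, 2015), the counting of configurations (Goodman and Pollack, 1986), maximum-volume bases (Awerbuch and Kleinberg, 2008), regularity under bounded VC dimension (Lovász and Szegedy, 2010), and volume sampling (Deshpande et al., 2006).

Section 2 describes the model, the estimator and the example. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Appendix.

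## 2 Method

### 2.1 Model

Respondent $i\le N$ has a trait vector $\theta_i^*\in\mathbb R^K$, and item $j\le J$ has a loading vector $a_j^*\in\mathbb R^K$, where $J\ge2$. These vectors are the rows of $\Theta^*$ and $A^*$. Put $M^*=(m^*_{ij})=\Theta^*(A^*)^\top$. The binary responses are independent, with
$$P(Y_{ij}=1)=1/(1+e^{-m^*_{ij}}).$$
Let $\omega_{ij}$ indicate that $Y_{ij}$ is observed, and code the data as $y_{ij}=\omega_{ij}(2Y_{ij}-1)\in\{-1,0,1\}$. Up to an additive constant, the joint log-likelihood of a matrix $M$ with rows $M_i$ is
$$l(M)=\sum_il_i(M_i),\qquad l_i(z)=\sum_j\varphi(y_{ij}z_j),\qquad \varphi(x)=\log\frac{2}{1+e^{-x}}=\frac x2-\log\cosh\frac x2 .$$
The function $\varphi$ is increasing, concave and 1-Lipschitz.

### 2.2 Constrained and Unconstrained Estimators

For $C\in(0,\infty]$, consider the problem
$$\text{maximize } l(\Theta A^\top)\quad\text{subject to }\|\theta_i\|^2\le C,\ \|a_j\|^2\le C\text{ for all }i,j,\tag{1}$$
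where $\Theta$ and $A$ have $K$ columns. The maximum may not exist when $C=\infty$. We therefore call any feasible $(\hat\Theta,\hat A)$ whose log-likelihood is within 1 of the supremum a *CJMLE at level $C$*. By rescaling, a product $\Theta A^\top$ is attainable in (1) whenever
$$\max_i\|\theta_i\|\cdot\max_j\|a_j\|\le C.\tag{2}$$

Write $\hat M=\hat\Theta\hat A^\top$, and let $\mathcal V^*$ and $\hat{\mathcal V}$ be the column spaces of $A^*$ and $\hat A$. The loss is
$$\sin\angle(\mathcal V^*,\hat{\mathcal V})=\max\{\operatorname{dist}(v,\hat{\mathcal V}):v\in\mathcal V^*,\ \|v\|=1\}.$$

### 2.3 An Example with Rare Traits

Let $p=n/(NJ)$, $1\le\kappa\le\sqrt{pJ}$ and $0<\beta\le1/K$. Divide the items into groups $\mathcal J_1,\dots,\mathcal J_K$ whose sizes differ by at most one, and set $a_j^*=e_k$ for $j\in\mathcal J_k$. For each $k$, give $N_0=\lfloor\beta N/\kappa\rfloor$ respondents the trait vector $\kappa(pJ)^{-1/2}e_k$. All other respondents have $\theta_i^*=0$, and we call them *neutral*. We refer to this truth as Example$(\kappa,\beta)$.

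All its parameter vectors have norm at most 1. If $J\to\infty$ and $N_0\to\infty$, then
$$\sigma^2=\frac{\kappa^2N_0\lfloor J/K\rfloor}{pJ}=(1+o(1))\frac{\beta\kappa N}{Kp}.\tag{3}$$

## 3 Theory

We distinguish the size of the true parameters from the tuning constant.

**A1.** For a fixed $C_0\ge1$, $\|\theta_i^*\|^2\le C_0$ and $\|a_j^*\|^2\le C_0$ for all $i,j$. The matrix $M^*$ has rank $K$.

**A2.** The $\omega_{ij}$ are independent Bernoulli$(p)$ variables, independent of the responses.

Let $M^*=U\Sigma V^\top$ be the thin singular value decomposition, and let $u_i$ and $v_j$ be the rows of $U$ and $V$. By A1,
$$\tau:=\max_i\|u_i\|^2\le C_0^2J/\sigma^2,\qquad \max_j\|v_j\|^2\le C_0^2N/\sigma^2.\tag{4}$$
Put $B=N+J\log J$.

**Theorem 1.** *Assume A1 and A2 with $p\ge p_0>0$. There is a constant $c=c(K,C_0,p_0)$ such that the following holds with probability at least $1-c\sqrt B/\sigma$. For all $C\in[C_0,\infty]$, every feasible point of (1) with $l(\hat M)\ge l(M^*)-B$ satisfies*
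$$\sin^2\angle(\mathcal V^*,\hat{\mathcal V})\le c\,\frac{B}{\sigma^2}\min\{C,B\tau\}\le c\,C_0^2\min\Big\{\frac{CB}{\sigma^2},\frac{JB^2}{\sigma^4}\Big\}.$$
*In particular, this holds for every CJMLE at level $C$.*

We make three remarks. First, if $\sigma^2\gtrsim NJ$ and $N\ge J\log J$, the bound is $O(1/J)$ uniformly in $C$. The factor $Ce^C$ then disappears, and the unconstrained JMLE recovers the loading space. Second, the bound is simultaneous in $C$, so any data-driven choice $C\ge C_0$ is covered. Third, when $N\ge J\log J$, the price of a large $C$ is at most of the order of the coherence $N\tau$. It is bounded if the signal is spread evenly over respondents.

The next result shows that the required signal strength cannot be reduced.

**Theorem 2.** *For every $K\ge1$ there are $\beta,\delta>0$ with the following property. Assume A2, $pJ\to\infty$ and $N/(J\log J)\to\infty$. Let $C\in[1,\infty]$ and $1\le\kappa\le\min\{C,\sqrt{pJ}\}$ vary arbitrarily with $N$ and $J$. In Example$(\kappa,\beta)$, with probability tending to one, every CJMLE at level $C$ satisfies*
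$$\sin\angle(\mathcal V^*,\hat{\mathcal V})\ge\delta.$$

Taking $\kappa=\min\{C,\sqrt{pJ}\}$ in (3) and combining the two theorems gives the threshold.

**Corollary 1.** *Fix $K$, $C_0$ and $p_0$. Assume A2 with $p\ge p_0$, $J\to\infty$ and $N/(J\log J)\to\infty$, and let $C\in[C_0,\infty]$ vary arbitrarily. Consider all truths that satisfy A1 and $\sigma^2\ge s$.*

*(a) If $s/(N\min\{C,\sqrt J\})\to\infty$, the CJMLE at level $C$ is uniformly consistent for the loading space.*

*(b) If $s\le\frac{\beta}{2K}N\min\{C,\sqrt J\}$, it is not.*

For instance, let $s=NJ^\alpha$ with $0<\alpha<1$. A fixed $C\ge C_0$ gives consistency for every such $\alpha$. The unconstrained JMLE is uniformly consistent for $\alpha>1/2$, but not for $\alpha<1/2$. In the latter range the data determine the loading space, and the failure is caused by dropping the constraint.

For one trait we can describe the failure precisely. The reason for it is the following inequality.

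**Proposition 1.** *Let $y_1,\dots,y_J$ be independent uniform signs. For every unit vector $a\in\mathbb R^J$,*
$$E\sup_{\theta\in\mathbb R}\sum_j\varphi(y_ja_j\theta)\le2\log2-\frac1{20}\Big(1-\max_ja_j^2\Big)^{1/2}.$$
*The supremum of the left side over $J$ and $a$ equals $2\log2$.*

Evenly spread loadings gain about $1/2$ per neutral respondent. Rapidly decreasing loadings gain almost $2\log 2$, and all nearly optimal loading vectors are dominated by one item.

**Theorem 3.** *Let $K=1$, $p=1$, $J\to\infty$ and $N/(J\log J)\to\infty$. Consider Example$(\kappa,\beta)$ with $\beta\to0$, $N_0\ge1$ and $C/\kappa\to\infty$. For any CJMLE at level $C$,*
$$\max_j\hat a_j^2\Big/\sum_j\hat a_j^2\to1\qquad\text{and}\qquad\sin\angle(\mathcal V^*,\hat{\mathcal V})\to1$$
*in probability.*

By (3), these conditions allow any order of signal strength with $N\le\sigma^2=o(N\min\{C,\sqrt J\})$.

## 4 Discussion

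In the regime studied here, the constraint is unnecessary for recovering strong factors. For weak factors, a fixed constraint lowers the required $\sigma^2$ by a factor of order $\sqrt J$, and this benefit shrinks in proportion as $C$ grows. The worst case is a trait that is pronounced in a minority of respondents and absent in the rest.

Some questions remain. The threshold is determined only up to constants, and we do not claim that the rate in Theorem 1 is optimal above it. When $p\to0$, Theorem 2 gives the lower bound $(N/p)\min\{C,\sqrt{pJ}\}$, but we have not proved a matching upper bound. Theorem 1 holds for all $N$ and $J$, but we prove sharpness only for $N\gg J\log J$. Finally, the factor 2 in Proposition 1 is the one-dimensional case of the separating capacity $2K$ of Cover (1965). We conjecture that the corresponding constant for $K$ traits is $2K\log2$.

## 5 Appendix

The letter $c$ denotes positive constants that may change from line to line. They never depend on $N$, $J$ or $C$, and they depend on $p_0$ only in Section 5.2. We write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$.

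### 5.1 Likelihood Bounds

Let $q_0=1/(1+e^{C_0})$ and $L=\lceil2/q_0\rceil$. Let $\psi$ denote clipping to $[-L,L]$, applied coordinatewise to vectors. Put $\xi_{ij}=y_{ij}\varphi'(y_{ij}m^*_{ij})$. Given the $\omega_{ij}$, these variables are independent, centered and bounded by 1.

There is $\gamma=\gamma(C_0)\in(0,1]$ such that, for every observed entry and every real $\Delta$,
$$\varphi(y(m^*+\Delta))-\varphi(ym^*)\le\xi\psi(\Delta)-2\gamma\psi(\Delta)^2-\gamma(-y\Delta-L)_+.\tag{5}$$
To check this, write the left side as $f(x)$ with $x=y\Delta$, and let $s=f'(0)\in[q_0,1-q_0]$. Then $\xi\psi(\Delta)=s\psi(x)$, and there are three cases.

- For $|x|\le L$, strong concavity gives $f(x)\le sx-2\gamma x^2$ if $\gamma$ is small.
- For $x>L$, we have $f(x)\le-\log(1-s)\le s/q_0\le sL-q_0L/2$.
- For $x<-L$, concavity gives $f(x)\le f(-L)-q_0(-x-L)$.

Requiring also $\gamma\le q_0/(4L)$ proves (5).

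**Lemma 1.** *Fix $r$, and let $\mathcal T=J^{-2}\mathbb Z\cap[-J-L,J+L]$. The space $\mathbb R^{J\times r}$ can be divided into at most $e^{cJ\log J}$ classes with the following property. If $A$ and $A'$ are in the same class, then for every $\theta$ there is $\theta'$ such that $a_j^\top\theta-t$ and $a_j'^\top\theta'-t$ have the same sign for all $j$ and all $t\in\mathcal T$.*

*Proof.* The set $\mathcal T$ cuts the line into points and open intervals, which we call cells. Put two matrices in the same class if they realize the same assignments of cells to items. By Helly's theorem, an assignment is realized by some $\theta$ exactly when its restriction to each set of at most $r+1$ items is realized.

There are at most $J^c$ such restricted assignments. By the Tarski–Seidenberg theorem, realizability of each is decided by the signs of boundedly many polynomials in $A$ of bounded degree. Finally, $s$ polynomials of degree at most $d$ in $v$ variables take at most $(cds)^v$ sign patterns (Warren, 1968; Pollack and Roy, 1993). Apply this with $v=rJ$. ∎

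**Lemma 2.** *Let $\xi_1,\dots,\xi_J$ be independent, centered and bounded by 1, and let $\mathcal E\subset\mathbb R^J$ be a subspace of dimension at most $r$. Then*
$$Z=\sup_{z\in\mathcal E}\{\xi^\top\psi(z)-\gamma\|\psi(z)\|^2\}$$
*satisfies $P(Z>t)\le ce^{-t/c}$, where $c$ depends only on $r$, $L$ and $\gamma$.*

*Proof.* For $R\ge1$, let $D_R=\{z\in\mathcal E:\|\psi(z)\|\le R\}$. Let $H$ be the set of $j$ such that $|z_j|>L$ for some $z\in D_R$.

We claim that $|H|\le r^3R^2$. Choose one witness $z$ for each $j\in H$. Among the witnesses, choose a basis of their span with maximal volume. By Cramer's rule, every witness has coefficients in $[-1,1]$ in this basis. Hence for each $j\in H$, some basis vector has $j$th coordinate larger than $1/r$ in absolute value. Each basis vector has at most $r^2R^2$ such coordinates, which proves the claim.

Outside $H$, no coordinate of any $z\in D_R$ is clipped. Thus $\sum_{j\notin H}\xi_j\psi(z_j)\le R\|\Pi\xi\|$ for a fixed orthogonal projection $\Pi$ of rank at most $r$. Hoeffding's inequality gives $P(\|\Pi\xi\|>u)\le2re^{-u^2/(2r)}$.

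On $H$, round $\psi(z_j)$ toward zero to a multiple of $1/|H|$. This changes $\xi^\top\psi(z)$ by at most 1. The rounded vector has norm at most $R$, and it is determined by the position of $z$ relative to at most $cR^4$ hyperplanes in $\mathcal E$. It therefore takes at most $cR^{4r}$ values. Another application of Hoeffding's inequality gives
$$P\Big(\sup_{z\in D_R}\xi^\top\psi(z)>1+2Ru\Big)\le cR^{4r}e^{-u^2/(2r)}.$$

Let $t\ge4/\gamma$. If $Z>t$, then for some $R^2=2^kt$ with integer $k\ge0$, the supremum in this display exceeds $\gamma R^2/2$. Take $u=\gamma R/8$ and sum over $k$. ∎

Let $Z_i(\mathcal E)$ be the variable of Lemma 2 formed from the observed coordinates of respondent $i$. For a matrix $M$, put $\Delta=M-M^*$ and
$$\rho_{ij}=\omega_{ij}\psi(\Delta_{ij})^2+(-y_{ij}\Delta_{ij}-L)_+,\qquad b_i=\sum_j\rho_{ij}.$$
If the rows of $M$ lie in a subspace $\mathcal V$, then (5) gives
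$$l_i(M_i)-l_i(M_i^*)+\gamma b_i\le Z_i(\mathcal V+\mathcal V^*).\tag{6}$$
For a respondent with $M_i^*=0$, define
$$G_i(\mathcal V)=\sup_{z\in\mathcal V}l_i(z),\qquad g(\mathcal V)=E\,G_i(\mathcal V).$$
Since $0\le G_i(\mathcal V)\le Z_i(\mathcal V)$, these variables have uniformly exponential tails when $\dim\mathcal V\le K$.

**Lemma 3.** *Assume A1 and A2.*

*(a) For a fixed set $I$ of respondents, with probability at least $1-e^{-|I|-J\log J}$,*
$$\sup_{\dim\mathcal E\le2K}\ \sum_{i\in I}Z_i(\mathcal E)\le c(|I|+J\log J).$$

*(b) If $J\to\infty$ and $N/(J\log J)\to\infty$, then*
$$\sup_{\dim\mathcal V\le K}\Big|\sum_{i:M_i^*=0}\{G_i(\mathcal V)-g(\mathcal V)\}\Big|=o_P(N).$$

*Proof.* Represent subspaces as column spaces and use the classes of Lemma 1.

(a) Within a class, $Z_i$ varies by at most $(1+2L)/J$. For a fixed representative, the $Z_i$ are independent, and $Ee^{Z_i/c}\le e$ by Lemma 2. Apply the exponential Markov inequality and a union bound over the classes.

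(b) If $l_i(z)\ge0$, then $y_{ij}z_j\ge-J$ for every $j$, because $\varphi(x)\le\log2-x_-$. Moving each $z_j$ within its cell therefore changes each summand of $l_i(z)$ by at most $\max(J^{-2},e^{-J})=J^{-2}$. Hence $G_i$ and $g$ vary by at most $1/J$ within a class. Bernstein's inequality and a union bound show that the supremum is $O_P(\sqrt{NJ\log J}+J\log J+N/J)$. ∎

### 5.2 Proof of Theorem 1

The following is the one-sided perturbation bound.

**Lemma 4.** *Under the assumptions of Theorem 1, there are $\eta,c>0$ such that the following holds with probability at least $1-c\sqrt B/\sigma$. Let $M=M^*+\Delta$ be any matrix of rank at most $K$, with row space $\mathcal V$. Let $I$ be any set with $\sum_{i\notin I}\|u_i\|^2\le\eta$. Then*
$$\sin^2\angle(\mathcal V^*,\mathcal V)\le\frac c{\sigma^2}\sum_{i\in I}\sum_j(y_{ij}\Delta_{ij})_-^2.$$

*Proof.* We may assume that $\sigma^2/B$ exceeds a large constant, since otherwise the claim is empty. Each $y_{ij}$ takes each of the values $\pm1$ with probability at least $q=p_0q_0$. Set $\eta=q^2/(1300K^2)$, and define probability measures by $\mu_i=\|u_i\|^2/K$ and $\nu_j=\|v_j\|^2/K$.

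*Step 1: two properties of the responses.* We show that both of the following hold with the stated probability. For $s=\pm1$ and every set $S=\{(i,j):X_{ij}>0\}$ with $\operatorname{rank}X\le2K+1$,
$$\sum_{(i,j)\in S}\mu_i\nu_j1\{y_{ij}=s\}\ge q\,(\mu\times\nu)(S)-\eta.\tag{7}$$
For every $j$ and every $d\in\mathbb R^K$,
$$\sum_i(y_{ij}u_i^\top d)_-^2\ge\frac q2\|d\|^2.\tag{8}$$

For (7), let $\zeta_{ij}=1\{y_{ij}=s\}-P(y_{ij}=s)$, and let $W$ be the supremum of $x^\top\zeta x'$ over $|x_i|\le\mu_i$ and $|x'_j|\le\nu_j$. The sub-Gaussian Chevet inequality (Vershynin, 2018, Theorem 8.7.1) bounds the expected supremum over sets $\mathcal X,\mathcal X'$ by $c\{w(\mathcal X)\operatorname{rad}(\mathcal X')+w(\mathcal X')\operatorname{rad}(\mathcal X)\}$, where $w$ is Gaussian width. Both widths here are at most 1. By (4),
$$EW\le c(\|\mu\|_2+\|\nu\|_2)\le c\sqrt B/\sigma.$$

The rows of $S$ form a family of VC dimension at most $2K+1$. Such a family can be approximated within $\nu$-measure $\eta/2$ by $Q=Q(K,\eta)$ sets, whatever $\nu$ is (Haussler, 1995). So $S$ differs from a disjoint union of at most $Q$ rectangles by a set of measure at most $\eta/2$. It follows that $|\sum_S\mu_i\nu_j\zeta_{ij}|\le\eta/2+QW$, and Markov's inequality gives (7).

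For (8), fix $j$ and a unit vector $d$. The summands are independent and lie in $[0,\tau]$, and their total mean is at least $q$. By Chernoff's bound, the sum is below $0.8q$ with probability at most $e^{-q/(50\tau)}$. Its square root is 1-Lipschitz in $d$, so it suffices to consider a $0.1\sqrt q$-net of the sphere. By (4), the total failure probability is at most $cJ^{1-\sigma^2/(cB)}\le c\sqrt B/\sigma$.

The rest of the proof is deterministic. Take any $\varepsilon>0$ such that $\sum_{i\in I}\sum_j(y_{ij}\Delta_{ij})_-^2\le\varepsilon^2\sigma^2$. We must show that the sine is at most $c\varepsilon$, so we may assume that $\varepsilon$ is below a small constant.

*Step 2: most errors are small.* Let
$$S_\pm=\{(i,j):\pm\Delta_{ij}>\eta^{-1/2}\varepsilon\sigma\|u_i\|\|v_j\|\},\qquad S=S_+\cup S_-.$$
If $(i,j)\in S_\pm$ and $y_{ij}=\mp1$, then $(y_{ij}\Delta_{ij})_-^2\ge\varepsilon^2\sigma^2\mu_i\nu_j/\eta$. Such pairs with $i\in I$ have total measure at most $\eta$, and so do the pairs with $i\notin I$. Applying (7) to $S_+$ and $S_-$ gives $(\mu\times\nu)(S)\le6\eta/q$.

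*Step 3: choice of $K$ reference items.* Draw a set $F$ of $K$ items with probability $\det(V_F)^2$, where $V_F$ has rows $v_j$, $j\in F$. By the Cauchy–Binet formula, this is a probability distribution, and $P(j\in F)=K\nu_j$.

Let $\bar V_F$ be $V_F$ with its rows scaled to unit length. Since $\sum_F\prod_{j\in F}\|v_j\|^2\le K^K/K!\le e^K$, the event $\det(\bar V_F)^2<e^{-K}/3$ has probability at most $1/3$. Also, the set of $i$ with $(i,j)\in S$ for some $j\in F$ has expected $\mu$-measure at most $6K\eta/q$.

By Markov's inequality, we can therefore fix $F$ such that $\|\bar V_F^{-1}\|\le c$ and the set $I'=\{i\in I:(i,j)\notin S\text{ for all }j\in F\}$ satisfies
$$\sum_{i\notin I'}\|u_i\|^2\le\eta+18K^2\eta/q\le q/64.$$

For every $i$, define $w_i=V_F^{-1}(\Delta_{ij})_{j\in F}$ and $\tilde u_i=u_i+\Sigma^{-1}w_i$. For $i\in I'$, we have $\|w_i\|\le c\varepsilon\sigma\|u_i\|$. Hence $\sum_{i\in I'}\|\tilde u_i-u_i\|^2\le c\varepsilon^2\le q/64$. By (8) and the triangle inequality,
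$$\Big\{\sum_{i\in I'}(y_{ij}\tilde u_i^\top d)_-^2\Big\}^{1/2}\ge\frac{\sqrt q}4\|d\|\qquad\text{for all }j\text{ and }d.\tag{9}$$

*Step 4: all items.* By (9), the matrix $\tilde U$ with rows $\tilde u_i$ has rank $K$. The columns of $M$ indexed by $F$ form the matrix $\tilde U\Sigma V_F^\top$, so $M$ and $\tilde U$ have the same column space. Thus $M=\tilde U(V\Sigma+D)^\top$ for some $D$ with rows $d_j$, and $\mathcal V$ is the column space of $V\Sigma+D$. Moreover,
$$\Delta_{ij}=\tilde u_i^\top d_j+w_i^\top v_j.$$
Apply (9) with $d=d_j$ and sum the squares over $j$. This gives
$$\frac{\sqrt q}4\|D\|_F\le\varepsilon\sigma+\Big(\sum_{i\in I'}\|w_i\|^2\Big)^{1/2}\le c\varepsilon\sigma.$$
For any unit vector $x$, we conclude that $\operatorname{dist}(Vx,\mathcal V)\le\|D\Sigma^{-1}x\|\le c\varepsilon$. ∎

*Proof of Theorem 1.* Work on the event of Lemma 4 and on that of Lemma 3(a) for all respondents. Neither event depends on $C$. Summing (6) with $M=\hat M$ gives $\sum_ib_i\le c_1B$ for a constant $c_1$.

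Let $T=c_1B\tau/\eta$ and $I=\{i:b_i\le T\}$. At most $\eta/\tau$ respondents lie outside $I$, so $\sum_{i\notin I}\|u_i\|^2\le\eta$.

For $i\in I$, the number $x=(y_{ij}\Delta_{ij})_-$ is at most $\min\{2C,L+T\}$. It also satisfies $x^2\le\max\{1,2x\}\rho_{ij}$. This is immediate for $x\le L$, and otherwise it follows from $x^2=L^2+(x+L)(x-L)$. Since $C\ge1$ and $B\tau\ge K$, we obtain
$$\sum_{i\in I}\sum_j(y_{ij}\Delta_{ij})_-^2\le cB\min\{C,B\tau\}.$$
The row space of $\hat M$ lies in $\hat{\mathcal V}$, so Lemma 4 gives the first inequality of the theorem. The second follows from (4). ∎

### 5.3 Proof of Theorem 2

The example satisfies A1 with $C_0=1$, so all constants now depend only on $K$. Apply Lemma 3(b) to the neutral respondents. Apply (6) and Lemma 3(a) to the others, of whom there are at most $K\beta N$. Uniformly over all fitted parameters,
$$l(\hat M)-l(M^*)\le Ng(\hat{\mathcal V})+c\beta N+o_P(N).\tag{10}$$

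We use the convex conjugate $\chi(x)=\sup_t\{xt-\log\cosh t\}$, as in the dual formula of Chardon et al. (2026). For $|x|\le1$,
$$\chi(x)=\sum_{k\ge1}\frac{x^{2k}}{2k(2k-1)}\le\min\{x^2/2+x^4,\ x^2\log2\}.\tag{11}$$

*Step 1: spaces near the truth gain about $K/2$.* Fix $0<\delta\le1/16$. We claim that, uniformly over $\mathcal V$ with $\dim\mathcal V\le K$ and $\sin\angle(\mathcal V^*,\mathcal V)\le\delta$,
$$g(\mathcal V)\le K/2+c\sqrt\delta+o(1).\tag{12}$$

Take the columns of $V$ to be the normalized indicators of the item groups. Projecting them onto $\mathcal V$ shows that $\mathcal V$ is the column space of $V+D$ for some $D$ with $\|D\|_F^2\le K\delta^2$.

Consider one neutral respondent, with coded responses $y$ and $\Omega=\operatorname{diag}(\omega_j)$. By Markov's inequality, $\|\Omega D\|_F^2\le p\delta$ with probability at least $1-K\delta$. Since $pJ\to\infty$, the matrix $V^\top\Omega V/p$ tends to the identity in probability, and $\max_j\|v_j\|^2/p\to0$. Thus, outside an event of probability $K\delta+o(1)$, the matrix $\Omega(V+D)/\sqrt p$ has smallest singular value at least $1/2$ and row norms at most $2\sqrt\delta$. The projection $\Pi$ onto its column space then satisfies $\Pi_{jj}\le16\delta$.

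For $z\in\mathcal V$ and $w=\Omega z/2$,
$$l_i(z)=(\Pi y)^\top w-\sum_j\log\cosh w_j\le\sum_j\chi((\Pi y)_j).$$
Here $(\Pi y)_j^2\le16\delta\|\Pi y\|^2$. Given $\Omega$, we have $E\|\Pi y\|^2=K$ and $E\|\Pi y\|^4\le3K^2$. Outside a further event of probability at most $16K\delta$, (11) therefore gives
$$G_i(\mathcal V)\le\|\Pi y\|^2/2+16\delta\|\Pi y\|^4.$$
On the exceptional events, use $EG_i^2\le c$ and the Cauchy–Schwarz inequality. This proves (12).

*Step 2: inflating a few loadings gains more.* Choose $H\subset\mathcal J_1$ with $|H|=\lceil1/p\rceil=o(J)$, and let $h\in(0,1)$ be a small constant. Set $a_j=he_1$ for $j\in H$, and $a_j=\sqrt{K/(pJ)}\,e_k$ for all other $j\in\mathcal J_k$. Give the respondents who carry trait $k$ the vector $\kappa e_k/\sqrt K$.

For a neutral respondent, put
$$s_k^2=\sum_{j\in\mathcal J_k}\omega_ja_{jk}^2,\qquad X_k=s_k^{-1}\sum_{j\in\mathcal J_k}y_ja_{jk},$$
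with $X_k=0$ if $s_k=0$. Set $\theta_k=2X_k/s_k$ on the event $\mathcal A_k=\{s_k^2\ge1/2,\ X_k^2\le1/(8Kh^2)\}$, and $\theta_k=0$ otherwise. Then $\|\theta\|\le1/h$. For large $pJ$, the product in (2) is at most $h\max\{\kappa,1/h\}\le C$, so the construction is feasible.

Let $f(x)=x^2/2-\log\cosh x$. This function is nonnegative, increases with $|x|$, and is at least $x^4/20$ on $[-1,1]$. The log-likelihood of a neutral respondent equals
$$\sum_k1_{\mathcal A_k}\Big\{\frac{X_k^2}2+\sum_{j\in\mathcal J_k}\omega_jf(a_{jk}X_k/s_k)\Big\}.\tag{13}$$

Given $\Omega$ with $s_k>0$, the variable $X_k$ is a normalized Rademacher sum. Hence $EX_k^2=1$, $EX_k^4\le3$ and $EX_k^8\le105$. The contribution to $s_k^2$ from outside $H$ tends to 1 in probability. The quadratic terms in (13) therefore have total expectation at least $K/2-ch^6-o(1)$.

The number of observed items in $H$ has mean at most 2, and it is positive with probability at least $1-1/e$. In particular, $P(s_1^2>2)\le4h^2+o(1)$. The Paley–Zygmund inequality gives $P(X_1^2\ge1/2\mid\Omega)\ge1/12$ when $s_1>0$. So for small $h$ and large $pJ$, with probability at least $1/30$, some item of $H$ is observed, $\mathcal A_1$ holds, $s_1^2\le2$ and $X_1^2\ge1/2$. On this event, (13) contains a term that is at least $f(h/2)\ge h^4/320$.

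The expectation of (13) is thus at least $K/2+h^4/9600-ch^6-o(1)$. Fix $h$ so that this is eventually at least $K/2+3\alpha$, where $\alpha=\alpha(K)>0$. The variables (13) are independent across respondents and lie in $[0,1/(8h^2)]$, so the law of large numbers applies.

For the other respondents, the constructed logits differ from the true ones only on $H$ and only for trait 1. The differences are at most $\kappa$. With probability tending to one, at most $3N_0$ of these entries are observed, so they cost at most $3\kappa N_0\le3\beta N$. Every CJMLE therefore satisfies
$$l(\hat M)-l(M^*)\ge N(K/2+3\alpha-c\beta)-o_P(N).$$

*Step 3: comparison.* For a sufficiently small constant $\beta$, the last display and (10) give $g(\hat{\mathcal V})\ge K/2+2\alpha$ with probability tending to one. Choose $\delta$ so that $c\sqrt\delta\le\alpha$ in (12). Then $\sin\angle(\mathcal V^*,\hat{\mathcal V})>\delta$. ∎

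### 5.4 Proofs of Proposition 1 and Theorem 3

*Proof of Proposition 1.* Let $S=\sum_ja_jy_j$ and $\Lambda(s)=\sup_t\{ts-\sum_j\log\cosh(ta_j)\}$. The quantity to be bounded is $g(a)=E\Lambda(S)$, which is invariant under rescaling of $a$. The function $\Lambda$ is even and nondecreasing on $[0,\infty)$. We may assume that $a_1=\max_j|a_j|$, and we put $\varrho=(1-a_1^2)^{1/2}$.

Chernoff's bound gives $P(\Lambda(S)>t)\le2e^{-t}$. Integrating, we find that for any event $\mathcal A$ of probability $\pi$,
$$E[\Lambda(S);\mathcal A]\le\pi\{1+\log(2/\pi)\}.\tag{14}$$
Writing $s=\sum_ja_j(a_js)$ and using (11), we also have
$$\Lambda(s)\le\sum_j\chi(a_js)\le s^2\log2\qquad\text{for }|s|\le1/a_1.\tag{15}$$

We use induction on $J$. If $\varrho=0$, then $g(a)=\log2$, which covers $J=1$.

Suppose that $a_1^2\le0.6$, and let $\pi=P(|S|>1/a_1)$. By (14) and (15), followed by maximization over $\pi$,
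$$g(a)\le(1-\pi/a_1^2)\log2+\pi\{1+\log(2/\pi)\}\le\log2+2^{1-1/a_1^2}\le2\log2-\frac1{20}.$$

Suppose now that $a_1^2>0.6$ and $\varrho>0$. Define $S_0$ and $\Lambda_0$ in the same way from $(a_2,\dots,a_J)$. By symmetry,
$$2g(a)=E\Lambda(a_1+|S_0|)+E\Lambda(a_1-|S_0|).$$
Since $\Lambda(a_1+s)\le\chi(1)+\Lambda_0(s)$ and $\chi(1)=\log 2$, the induction hypothesis bounds the first term by $3\log2$.

For the second term, let $X=a_1-|S_0|$. Hölder's inequality and $ES_0^4\le3\varrho^4$ give $E|S_0|\ge\varrho/\sqrt3$. Hence $EX^2=1-2a_1E|S_0|\le1-0.89\varrho$.

The event $|X|>1/a_1$ forces $|S_0|>2$, so it has probability at most $2e^{-2/\varrho^2}$. On this event, $\Lambda(X)\le\Lambda(S_0)\le\Lambda_0(S_0)$. By (14) applied to $S_0$, its contribution is at most $2e^{-2/\varrho^2}(1+2/\varrho^2)$. This is at most $0.13\varrho$, because $\varrho^2<0.4$. Using (15) on the complementary event, we get
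$$E\Lambda(X)\le(1-0.89\varrho)\log2+0.13\varrho\le\log2-0.4\varrho.$$
This completes the induction.

To show that $2\log2$ is approached, fix an integer $k\le J$ and a number $R>1$. Take
$$a_j=R^{2(k+1-j)}\quad(j\le k),\qquad a_j=J^{-1/2}\quad(j>k).\tag{16}$$
Let $t\le k$ be the largest index with $y_1=\dots=y_t$, and put $\theta=y_1R/a_t$. Each of the first $t$ items contributes at least $\varphi(R)$. Each item with $t<j\le k$ contributes at least $-1/R$. Since $|\theta|\le1/R$, the remaining items contribute at least $-1/(8R^2)$ in expectation. As $Et=2-2^{1-k}$, the expected log-likelihood is at least
$$(2-2^{1-k})\varphi(R)-k/R-1/(8R^2).\tag{17}$$
This tends to $2\log2$ as first $R\to\infty$ and then $k\to\infty$. ∎

*Proof of Theorem 3.* Fix $k$ and $R$, and use the loadings (16). Fit the neutral respondents as in the preceding paragraph, and give the others $\theta_i=\kappa$. The product in (2) is $R^{2k}\kappa$, which is eventually below $C$.

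For the non-neutral respondents, only the first $k$ logits differ from the truth. They lose at most $N_0kR^{2k}\kappa=o(N)$ in total. The neutral respondents number $(1-o(1))N$, and their log-likelihoods are independent with bounded variance. Since (17) can be made arbitrarily close to $2\log2$, every CJMLE satisfies
$$l(\hat M)-l(M^*)\ge2N\log2-o_P(N).$$

By (10), $g(\hat{\mathcal V})\ge2\log2-o_P(1)$. Proposition 1 now gives $\max_j\hat a_j^2/\sum_j\hat a_j^2\to1$ in probability. The true loading vector is constant across items, so the sine of the angle tends to 1. ∎

## References

Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74:97–114.

Chardon, H., Pathak, R., and Zhivotovskiy, N. (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.

Chen, Y. and Li, X. (2022). Determining the number of factors in high-dimensional generalized latent factor models. *Biometrika*, 109:769–782.

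Chen, Y., Li, X., and Zhang, S. (2017). Joint maximum likelihood estimation for high-dimensional exploratory item response analysis. arXiv:1712.06748. A revised version appeared in *Psychometrika*, 84:124–146 (2019).

Chen, Y., Li, X., and Zhang, S. (2020). Structured latent factor analysis for large-scale data: Identifiability, estimability, and their implications. *Journal of the American Statistical Association*, 115:1756–1770.

Cover, T. M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, 14:326–334.

Cui, C. and Xu, G. (2026). Statistical analysis of block structured latent variable models. arXiv:2608.10328.

Deshpande, A., Rademacher, L., Vempala, S., and Wang, G. (2006). Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2:225–247.

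Goodman, J. E. and Pollack, R. (1986). Upper bounds for configurations and polytopes in $\mathbb R^d$. *Discrete & Computational Geometry*, 1:219–227.

Haberman, S. J. (1977). Maximum likelihood estimates in exponential response models. *The Annals of Statistics*, 5:815–841.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69:217–232.

Huang, C. and Gu, Y. (2026). From good starts to optimal inference: Generalized latent factor models with missing data. arXiv:2609.11740.

Liang, T., Rakhlin, A., and Sridharan, K. (2015). Learning with square loss: Localization through offset Rademacher complexity. In *Conference on Learning Theory*.

Lord, F. M. (1968). An analysis of the Verbal Scholastic Aptitude Test using Birnbaum's three-parameter logistic model. *Educational and Psychological Measurement*, 28:989–1020.

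Lovász, L. and Szegedy, B. (2010). Regularity partitions and the topology of graphons. In *An Irregular Mind*. Springer.

Pollack, R. and Roy, M.-F. (1993). On the number of cells defined by a set of polynomials. *Comptes Rendus de l'Académie des Sciences, Série I*, 316:573–577.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, F. (2022). Maximum likelihood estimation and inference for high dimensional generalized factor models with application to factor-augmented regressions. *Journal of Econometrics*, 229:180–200.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133:167–178.

Wright, B. D. (1977). Solving measurement problems with the Rasch model. *Journal of Educational Measurement*, 14:97–116.
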